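\documentclass[pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\def\a{\alpha}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\s{\mathsf{s}}
\def\ep{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[2]{\langle #2|#1|#2\rangle}

\begin{document}

\title{The success probability in quantum hypothesis testing:\\ a factor-two reduction to a single measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for any two states $\rho,\sigma$ on a separable Hilbert space, with $\supp\rho\subseteq\supp\sigma$, one explicit measurement followed by a classical test achieves at least half of the optimal type I success probability, under every constraint on the type II error. The factor two is sharp for this measurement. This is a non-asymptotic strengthening of the strong converse theorem of Mosonyi and Ogawa, which determines the success probability for $n$ identical copies up to a factor $e^{o(n)}$.

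As an application, we show that for products of finite-dimensional, not necessarily identical states, the optimal success probability at type II error $e^{-R}$ equals
$e^{-H_R^*}(1+V)^{-\frac{1}{2\a}}(1+W)^{-\frac{\a-1}{2\a}}$ up to constant factors. Here $H_R^*$ is the converse Hoeffding divergence, assumed to be attained at a R\'enyi parameter $\a\in(1,+\infty)$, $V$ is a relative entropy variance, and $W$ is a skew information. The constants depend only on a compact subinterval of $(1,+\infty)$ containing $\a$ and on a bound for the ratios of the non-zero eigenvalues of each factor. They do not depend on the number of factors or on their dimensions.
\end{abstract}

\maketitle

\section{Introduction}

When two probability distributions are tested against each other, and the type II error is forced to decay faster than Stein's lemma allows, the probability of correctly accepting the null hypothesis decays exponentially. Han and Kobayashi \cite{HK} found the exponent, and Csisz\'ar \cite{Csiszar} expressed it through the R\'enyi divergences of order $\a>1$. Much more than the exponent is available in the classical case. One statistic, the likelihood ratio, gives the optimal test at every error level, and its analysis by the methods of \cite{BR} gives the subexponential factors as well \cite{CN}.

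For quantum states $\rho$ and $\sigma$, the optimal success probability at type II error $\beta$ is
\begin{equation}\label{s def}
\s_\beta(\rho\|\sigma):=\sup\{\Tr\rho T:\ 0\le T\le I,\ \Tr\sigma T\le\beta\}.
\end{equation}
Following earlier work in \cite{ON,Hbook}, Mosonyi and Ogawa \cite[Theorem IV.10 and Section IV.D]{MO} proved that for finite-dimensional states with $\supp\rho\subseteq\supp\sigma$,
\begin{equation}\label{MO}
\lim_{n\to+\infty}\frac1n\log\s_{e^{-nr}}(\rho^{\otimes n}\|\sigma^{\otimes n})=-H_r^*(\rho\|\sigma),\qquad
H_r^*(\rho\|\sigma):=\sup_{\a>1}\frac{\a-1}{\a}\left[r-D_\a^*(\rho\|\sigma)\right].
\end{equation}
Here $D^*_\a(\rho\|\sigma):=\frac{1}{\a-1}\log\Tr\big(\sigma^{\frac{1-\a}{2\a}}\rho\sigma^{\frac{1-\a}{2\a}}\big)^\a$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}. The identity has since been extended to classes of correlated states \cite{MO2}, to infinite dimension \cite{Mos}, and to von Neumann algebras \cite{HM,JL}. These extensions again concern the exponent. The basic reduction to a classical problem is pinching \cite{Hpinch}, whose guarantee loses a factor equal to the number of distinct eigenvalues of $\sigma$. Grouping nearby eigenvalues \cite{TH} replaces this by a factor that grows with the condition number of $\sigma$.

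Outside the strong converse domain, reductions with constant losses have been found recently. Cheng and Liu \cite{CL} showed that the minimal Bayesian error is within a factor of two of that of the Nussbaum--Szko{\l}a distributions \cite{NS}. See \cite{LVK} for non-asymptotic bounds of a related kind, and \cite{GW} for the type II error of tensor powers up to constant factors at a fixed type I error. The Nussbaum--Szko{\l}a distributions of $(\rho,\sigma)$ cannot play this role for small success probabilities. Their R\'enyi divergences are those of Petz, so in general they have the wrong exponent in \eqref{MO}.

In this paper we give a reduction with a constant loss for the success probability. We associate with $(\rho,\sigma)$ an explicit measurement, which we call the layer measurement, and prove (in Theorem \ref{thm:main}) that its outcome distributions $p$ and $q$ satisfy
\begin{equation}\label{intro main}
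\s_\beta(p\|q)\le\s_\beta(\rho\|\sigma)\le 2\,\s_\beta(p\|q)\qquad\text{for every }\beta>0.
\end{equation}
The only assumption is that $\rho,\sigma$ are states on a separable Hilbert space with $\supp\rho\subseteq\supp\sigma$. The measurement does not depend on $\beta$. Thus, up to a factor of two, $p/q$ does for quantum states what the likelihood ratio does for classical ones. The same construction gives a one-shot lower bound from which \eqref{MO} follows without pinching or large deviation theory (Corollary \ref{cor:MO}).

We then evaluate \eqref{intro main} for finite-dimensional product states $\rho=\bigotimes_k\rho_k$ and $\sigma=\bigotimes_k\sigma_k$. Suppose that the supremum in $H_R^*(\rho\|\sigma)$ is attained at some $\a\in(1,+\infty)$. Let $\tau_k$ be the state proportional to $\big(\sigma_k^{\frac{1-\a}{2\a}}\rho_k\sigma_k^{\frac{1-\a}{2\a}}\big)^\a$, let $V$ be the sum of the relative entropy variances of the pairs $(\tau_k,\sigma_k)$, and let $W:=\sum_k\|[\tau_k^{1/2},\log\sigma_k]\|_2^2$. We prove (in Theorem \ref{thm:product}) that
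\begin{equation}\label{intro product}
c\le\frac{\s_{e^{-R}}(\rho\|\sigma)}{e^{-H_R^*(\rho\|\sigma)}\,(1+V)^{-\frac1{2\a}}\,(1+W)^{-\frac{\a-1}{2\a}}}\le C.
\end{equation}
The constants $c,C>0$ depend only on a number $\Lambda\ge2$ such that $1+1/\Lambda\le\a\le\Lambda$ and the ratios of the non-zero eigenvalues of each $\rho_k$ and each $\sigma_k$ are at most $\Lambda$. The factor containing $V$ is the classical one \cite{CN}. The factor containing $W$ equals $1$ exactly when $\rho$ and $\sigma$ commute. Since the constants are uniform, \eqref{intro product} also describes the whole transition between commuting and non-commuting states.

The layer measurement is built on the decomposition $\sigma=\int_0^\infty\{\sigma>t\}\,dt$. Making a reference state flat by means of such a decomposition is a known idea; see in particular the flattening of Anshu and Jain \cite{AJ}. A classical pair with exactly the same function \eqref{s def} can also be read off from the quantum Lorenz curve or from the projections $\{\rho>t\sigma\}$ \cite{BG,LHC}. That pair is defined by solving the quantum problem at every threshold, and in general no measurement produces it (Remark \ref{rem:exact}). To our knowledge, the bound \eqref{intro main} and the uniform formula \eqref{intro product} are new.

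\section{Preliminaries}

Throughout, $\rho$ and $\sigma$ are density operators on a separable Hilbert space with $\supp\rho\subseteq\supp\sigma$. We restrict the space to $\supp\sigma$, so that $\sigma$ is injective. A \emph{test} is an operator $0\le T\le I$. For a self-adjoint $A$, we write $\{A>t\}$, $\{|A|\le t\}$, etc., for its spectral projections, and $A_+$ for its positive part. In finite dimension $\Tr A_+=\max_{0\le T\le I}\Tr AT$, so $A\mapsto\Tr A_+$ is monotone. Complex powers of a positive semidefinite operator, and functions of its logarithm, are defined to be $0$ on its kernel. The Schatten norms are denoted by $\|\cdot\|_\a$.

For probability distributions $p,q$ on a countable set, $\s_\beta(p\|q)$ is defined by \eqref{s def}, the tests being functions with values in $[0,1]$. Directly from the definition,
\begin{equation}\label{legendre}
\sum_x\big(p(x)-\lambda q(x)\big)_+=\sup_{\beta>0}\{\s_\beta(p\|q)-\lambda\beta\},\qquad\lambda>0.
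\end{equation}

We will use the following two standard results.

\begin{lemma}[Araki--Lieb--Thirring inequality \cite{Araki}]\label{lem:ALT}
For positive semidefinite matrices $A,B$, and $\a\ge1$, $u>0$, we have $\Tr(ABA)^{\a u}\le\Tr(A^\a B^\a A^\a)^u$.
\end{lemma}

\begin{lemma}[Berry--Esseen bound \cite{Shev}]\label{lem:BE}
Let $S$ be a finite sum of independent real random variables $S_k$ with $|S_k-\E S_k|\le B$, and let $V>0$ be its variance. Then the probability that $S$ lies in any given interval differs by at most $2B/\sqrt V$ from the corresponding probability for a normal variable with the same mean and variance.
\end{lemma}

The next lemma compares the spectrum of a product with the products of the eigenvalues.

\begin{lemma}[truncation]\label{lem:trunc}
Let $Y=\sum_iy_i\pr{f_i}$ and $Z=\sum_jz_j\pr{e_j}$ be positive semidefinite matrices, written in orthonormal eigenbases. For every $\lambda>0$,
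\[
\Tr\big(Z^{1/2}YZ^{1/2}-2\lambda\big)_+\le2\sum_{i,j}(y_iz_j-\lambda)_+|\ip{f_i}{e_j}|^2.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the Cauchy distribution with characteristic function $e^{-|y|/2}$, and set
\[
N:=Y^{1/2}Z^{1/2},\qquad N_0:=\sqrt\lambda\int\lambda^{-i\omega}Y^{i\omega}Z^{i\omega}\,\mu(d\omega),\qquad N_1:=N-N_0.
\]
Then $\|N_0\|_\infty\le\sqrt\lambda$. If $u:=y_iz_j>0$, then $\langle f_i|N_0|e_j\rangle=\min\{\sqrt u,\lambda/\sqrt u\}\ip{f_i}{e_j}$, and hence $\langle f_i|N_1|e_j\rangle=u^{-1/2}(u-\lambda)_+\ip{f_i}{e_j}$. If $u=0$, both entries vanish. Since $N^*N\le2\lambda+2N_1^*N_1$, the left-hand side of the assertion is at most $2\|N_1\|_2^2$. It remains to note that $(u-\lambda)_+^2/u\le(u-\lambda)_+$.
\end{proof}

\section{Properties of the layer measurement}\label{sec:layer}

Let $\lambda_1>\lambda_2>\dots>0$ be the distinct eigenvalues of $\sigma$. If there are only finitely many, we append $0$ after the last one. For each non-zero $\lambda_m$, put
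\[
\delta_m:=\lambda_m-\lambda_{m+1},\qquad E_m:=\{\sigma\ge\lambda_m\}.
\]
The projections $E_m$ have finite rank, and $\sigma=\sum_m\delta_mE_m$.

\begin{definition}\label{def:layer}
For each $m$, let $(e_{m,i})_i$ be an orthonormal basis of $\ran E_m$ consisting of eigenvectors of
$L_m:=\sigma^{-1/2}E_m\,\rho\,E_m\sigma^{-1/2}$, with eigenvalues $a_{m,i}$. The \emph{layer measurement} of $(\rho,\sigma)$ is
\[
M_{m,i}:=\delta_m\,\sigma^{-1/2}\pr{e_{m,i}}\sigma^{-1/2}.
\]
\end{definition}

This is a POVM, because $\sum_{m,i}M_{m,i}=\sum_m\delta_m\sigma^{-1}E_m=I$. In dimension $d$ it has at most $d(d+1)/2$ outcomes. For the rest of the paper, $p$ and $q$ denote its outcome distributions:
\begin{equation}\label{pq}
p(m,i):=\Tr\rho M_{m,i}=\delta_ma_{m,i},\qquad q(m,i):=\Tr\sigma M_{m,i}=\delta_m.
\end{equation}

It is convenient to describe $p$ and $q$ through a family of operators with a continuous parameter. Choose any operator $X$ with $XX^*=\rho$, and define
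\begin{equation}\label{At}
A_t:=X^*\sigma^{-1}\{\sigma>t\}X,\qquad t>0.
\end{equation}

\begin{lemma}\label{lem:At}
Let $b>0$.
\begin{enumerate}
\item[(i)] For every $\lambda>0$, we have $\s_b(p\|q)\le\lambda b+\int_0^\infty\Tr(A_t-\lambda)_+\,dt$.
\item[(ii)] If $(\Pi_t)_{t>0}$ is a measurable family of tests with $\int_0^\infty\Tr\Pi_t\,dt\le b$, then $\s_b(p\|q)\ge\int_0^\infty\Tr A_t\Pi_t\,dt$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge\lambda_1$ we have $A_t=0$. For $t\in[\lambda_{m+1},\lambda_m)$ we have $A_t=N^*N$ and $L_m=NN^*$, where $N:=\sigma^{-1/2}E_mX$. On this interval, therefore, $A_t=\sum_{i:\,a_{m,i}>0}a_{m,i}\pr{u_{m,i}}$ with orthonormal vectors $u_{m,i}$. The integral in (i) is thus equal to $\sum(p-\lambda q)_+$, and (i) follows from \eqref{legendre}.

For (ii), define a classical test by
\[
T(m,i):=\frac1{\delta_m}\int_{\lambda_{m+1}}^{\lambda_m}\ev{\Pi_t}{u_{m,i}}\,dt\quad\text{if }a_{m,i}>0,
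\]
and $T(m,i):=0$ otherwise. By \eqref{pq}, $\sum qT\le\int\Tr\Pi_t\,dt\le b$ and $\sum pT=\int\Tr A_t\Pi_t\,dt$.
\end{proof}

We can now prove our main result. We allow the classical test its own type II error $b$.

\begin{theorem}[factor-two reduction]\label{thm:main}
Let $\rho,\sigma$ be states on a separable Hilbert space with $\supp\rho\subseteq\supp\sigma$, and let $p,q$ be the outcome distributions of their layer measurement. For all $\beta,b>0$,
\begin{equation}\label{main}
\s_\beta(p\|q)\le\s_\beta(\rho\|\sigma)\le\Big(1+\frac\beta b\Big)\,\s_b(p\|q).
\end{equation}
In particular, $\s_\beta(p\|q)\le\s_\beta(\rho\|\sigma)\le2\,\s_\beta(p\|q)$ for every $\beta>0$.
\end{theorem}
\begin{proof}
A classical test applied to the outcome of a measurement is a quantum test, which gives the first inequality.

For the second, let $T$ be a test with $\Tr\sigma T\le\beta$, and take $X=\rho^{1/2}$ in \eqref{At}. Write $\rho^{1/2}T\rho^{1/2}=\sum_j\pi_j\pr{u_j}$ with $\pi_j>0$ and orthonormal $u_j$, so that $\Tr\rho T=\sum_j\pi_j$. Define
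\[
\psi_j:=\rho^{1/2}u_j,\qquad y_j:=\pi_j^{-1/2}T^{1/2}\psi_j,\qquad w_j:=T^{1/2}y_j,\qquad b_j:=\frac b\beta\ev{\sigma}{w_j}.
\]
The vectors $y_j$ are orthonormal. Hence
\begin{equation}\label{wj}
\|w_j\|\le1,\qquad\ip{w_j}{\psi_j}=\pi_j^{1/2},\qquad
\sum_jb_j\le\frac b\beta\Tr T^{1/2}\sigma T^{1/2}\le b.
\end{equation}
Moreover $b_j>0$, since $w_j\ne0$ and $\sigma$ is injective.

The operator $\Omega_j:=\max\{1,\sigma/b_j\}$, defined by functional calculus, satisfies $\Omega_j\le I+\sigma/b_j$. Therefore $\ev{\Omega_j}{w_j}\le1+\beta/b$. Its inverse is
\[
\Omega_j^{-1}=\sigma^{-1}\min\{\sigma,b_j\}=\int_0^{b_j}\sigma^{-1}\{\sigma>t\}\,dt.
\]
The Cauchy--Schwarz inequality now yields
\[
\pi_j=|\ip{w_j}{\psi_j}|^2\le\ev{\Omega_j}{w_j}\ev{\Omega_j^{-1}}{\psi_j}\le\Big(1+\frac\beta b\Big)\int_0^{b_j}\ev{A_t}{u_j}\,dt.
\]
Summing over $j$, we get
\[
\Tr\rho T\le\Big(1+\frac\beta b\Big)\int_0^\infty\Tr A_t\Pi_t\,dt,\qquad\Pi_t:=\sum_{j:\,b_j>t}\pr{u_j}.
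\]
Each $\Pi_t$ is a projection, and $\int\Tr\Pi_t\,dt=\sum_jb_j\le b$ by \eqref{wj}. Lemma \ref{lem:At}(ii) completes the proof.
\end{proof}

\begin{prop}[sharpness]\label{prop:sharp}
The first inequality in \eqref{main} is an equality for commuting states. For every fixed ratio $\nu=b/\beta$, the constant $1+1/\nu$ in the second inequality cannot be decreased, even for qubits.
\end{prop}
\begin{proof}
For commuting states the $e_{m,i}$ can be taken from a common eigenbasis. The layer measurement then refines the measurement in that basis, and so nothing is lost.

For the second assertion, let $\ep>0$ be small. Take $\sigma=\mathrm{diag}(1-\ep^2,\ep^2)$, and let $\rho$ and $T$ be the projections onto $(\sqrt{1-\nu^2\ep},\nu\sqrt\ep)$ and $(\sqrt\ep,\sqrt{1-\ep})$, respectively. Then
\[
\beta:=\Tr\sigma T=\ep+O(\ep^2),\qquad\Tr\rho T=(1+\nu)^2\ep+O(\ep^2).
\]
The only eigenvalue of $L_1$ is some $a\le1/(1-\ep^2)$. The eigenvalues of $L_2$ are $a+\nu^2/\ep$ and $0$, and $\delta_2=\ep^2$. Consequently,
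\[
\s_{\nu\beta}(p\|q)\le a\nu\beta+\nu^2\ep\le\nu(1+\nu)\ep+O(\ep^2),
\]
and the assertion follows as $\ep\searrow0$.
\end{proof}

\begin{remark}\label{rem:exact}
Some loss is unavoidable for any measurement. By Frenkel's formula \cite{Frenkel}, the relative entropy is determined by the function $\lambda\mapsto\Tr(\rho-\lambda\sigma)_+$, and hence by $\beta\mapsto\s_\beta(\rho\|\sigma)$. For non-commuting invertible density matrices, every measurement strictly decreases the relative entropy \cite{BFT}. So no measurement preserves $\s_\beta$ for all $\beta$.
\end{remark}

Theorem \ref{thm:main} has the following immediate consequence for sequences of states. No independence or spectral condition is needed.

\begin{corollary}\label{cor:seq}
Let $(\rho_n,\sigma_n)$ be any sequence of pairs as in Theorem \ref{thm:main}, let $(p_n,q_n)$ be the corresponding distributions, and let $\beta_n>0$. Then
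\[
0\le\log\s_{\beta_n}(\rho_n\|\sigma_n)-\log\s_{\beta_n}(p_n\|q_n)\le\log2.
\]
Thus the two testing problems have the same upper and lower strong converse exponents, on every scale tending to infinity.
\end{corollary}

\begin{remark}
The freedom in $b$ makes the theorem useful when the success probability is close to $1$ as well. If some quantum test has type I error $\ep$ and type II error $\beta>0$, and $0<\delta<1-\ep$, then $b:=\beta(1-\ep-\delta)/\delta$ gives $\s_b(p\|q)\ge1-\ep-\delta$.
\end{remark}

The layer measurement also solves the optimization over measurements in \cite[Theorem III.7]{MO} up to an additive constant, already for one copy.

\begin{corollary}\label{cor:measured}
Let $p',q'$ be the outcome distributions of any finite POVM on $\rho,\sigma$. The classical R\'enyi divergences satisfy
\[
D_\a(p'\|q')\le D_\a(p\|q)+\frac\a{\a-1}\log2,\qquad\a>1.
\]
\end{corollary}
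\begin{proof}
We have $\s_\beta(p'\|q')\le2\,\s_\beta(p\|q)$ for all $\beta$, and so $\sum(p'/2-\lambda q')_+\le\sum(p-\lambda q)_+$ by \eqref{legendre}. Integrating against $\a(\a-1)\lambda^{\a-2}d\lambda$ gives $2^{-\a}\sum p'^{\,\a}q'^{\,1-\a}\le\sum p^\a q^{1-\a}$.
\end{proof}

\section{Strong Converse up to Constant Factors}\label{sec:sc}

\subsection{The strong converse exponent}

From now on all Hilbert spaces are finite-dimensional. For $\a>1$, put
\[
\theta:=\frac{\a-1}\a,\qquad Z:=\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2},\qquad Q:=\Tr Z^\a,\qquad\tau:=\frac{Z^\a}Q,\qquad G:=\log\sigma.
\]
We write $\tilde\psi(\theta):=\frac1\a\log Q=\theta D_\a^*(\rho\|\sigma)$, so that $H_R^*(\rho\|\sigma)=\sup_{0<\theta<1}\{\theta R-\tilde\psi(\theta)\}$. We take two facts from \cite[Lemma III.3 and Section IV.C]{MO}: the function $\tilde\psi$ is convex, and
\begin{equation}\label{Nagaoka}
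\s_\beta(\rho\|\sigma)\le\beta^\theta Q^{1/\a}.
\end{equation}

Let $\tau=\sum_jt_j\pr{e_j}$ and $\sigma=\sum_is_i\pr{f_i}$ be decompositions in orthonormal eigenbases. Let $S$ be the random variable that takes the value $\log(t_j/s_i)$ with probability $t_j|\ip{f_i}{e_j}|^2$. This is the Nussbaum--Szko{\l}a log-likelihood ratio of $(\tau,\sigma)$. Its mean is the relative entropy $D(\tau\|\sigma)$, and its variance $V$ is the relative entropy variance \cite{TH,Li}.

The next identity is known (cf.\ \cite{HT,KR}); we include the computation.

\begin{lemma}\label{lem:der}
The function $\tilde\psi$ is continuously differentiable on $(0,1)$, and $\tilde\psi'(\theta)=D(\tau\|\sigma)=\E S$. Hence the supremum in $H_R^*(\rho\|\sigma)$ is attained at $\a$ if and only if $R=D(\tau\|\sigma)$.
\end{lemma}
\begin{proof}
The non-zero eigenvalues of $Z$ are the eigenvalues of $\rho^{1/2}\sigma^{-\theta}\rho^{1/2}$ on $\supp\rho$. This operator is invertible and smooth in $\theta$, so $\tilde\psi$ is smooth. In $\tilde\psi(\theta)=(1-\theta)\log\Tr Z^{1/(1-\theta)}$, the derivative $dZ/d\theta=-(GZ+ZG)/2$ contributes $-\Tr\tau G$. The explicit dependence on $\theta$ contributes $-\log Q+\a\Tr\tau\log Z=\Tr\tau\log\tau$. The last assertion follows from the convexity of $\tilde\psi$.
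\end{proof}

In \eqref{At} we now choose $X:=\sigma^{\theta/2}Z^{1/2}$. With $f(y):=e^{-y/\a}\mathbf 1_{y>0}$ and $t=e^x$, this gives
\begin{equation}\label{At tilted}
A_t=Z^{1/2}\sigma^{-1/\a}\{\sigma>t\}Z^{1/2}=Q^{1/\a}e^{-x/\a}\,Y_x,\qquad Y_x:=\tau^{\frac1{2\a}}f(G-x)\tau^{\frac1{2\a}}.
\end{equation}

\begin{prop}\label{prop:oneshot}
Let $\eta(y):=\min\{-\theta y,(1-\theta)y\}$. For every $R\in\R$,
\[
\s_{e^{-R}}(p\|q)\ge e^{-\theta R}Q^{1/\a}\,\E e^{\eta(S-R)}\ge e^{-\theta R}Q^{1/\a}\,e^{\eta(\E S-R)-\sqrt V}.
\]
\end{prop}
\begin{proof}
Let $\beta:=e^{-R}$ and $\Pi_t:=\{\beta\tau>t\}$. Then $\int\Tr\Pi_t\,dt=\beta$, and
\[
\int_0^\infty\Tr A_t\Pi_t\,dt=Q^{1/\a}\sum_{i,j}|\ip{f_i}{e_j}|^2\Big(\frac{t_j}{s_i}\Big)^{1/\a}\min\{s_i,\beta t_j\}
=Q^{1/\a}\,\E\min\{e^{-\theta S},\beta e^{S/\a}\}.
\]
The last minimum equals $\beta^\theta e^{\eta(S-R)}$, so Lemma \ref{lem:At}(ii) gives the first inequality. The second follows from Jensen's inequality, because $\eta$ is $1$-Lipschitz and $\E|S-\E S|\le\sqrt V$.
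\end{proof}

This recovers the theorem of Mosonyi and Ogawa.

\begin{corollary}\label{cor:MO}
For every $r\ge0$, the identity \eqref{MO} holds. The exponent is attained by the layer measurements of $(\rho^{\otimes n},\sigma^{\otimes n})$, which do not depend on $r$.
\end{corollary}
\begin{proof}
By \eqref{Nagaoka}, $\s_{e^{-nr}}(\rho^{\otimes n}\|\sigma^{\otimes n})\le e^{-nH_r^*(\rho\|\sigma)}$. The quantities $\log Q$, $\E S$ and $V$ are additive under tensor products. Hence Proposition \ref{prop:oneshot} gives, for each $\theta\in(0,1)$,
\[
\liminf_{n\to+\infty}\frac1n\log\s_{e^{-nr}}(p_n\|q_n)\ge-H_r^*(\rho\|\sigma)+\eta\big(\tilde\psi'(\theta)-r\big).
\]
If $\tilde\psi'(\theta)=r$ for some $\theta$, we are done. Otherwise $\tilde\psi'-r$ has constant sign. It is also bounded, since $0\le D(\tau\|\sigma)\le\|G\|_\infty$. The last term then tends to $0$ as $\theta\searrow0$ if the sign is positive, and as $\theta\nearrow1$ if it is negative.
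\end{proof}

\subsection{Product states}\label{sec:product}

Let $\rho=\rho_1\otimes\dots\otimes\rho_n$ and $\sigma=\sigma_1\otimes\dots\otimes\sigma_n$. We fix $\Lambda\ge2$ and make the following assumption.
\begin{quote}
(A) We have $1+1/\Lambda\le\a\le\Lambda$. Each $\sigma_k$ is invertible, and for each of the states $\rho_k$ and $\sigma_k$, the ratio of the largest to the smallest non-zero eigenvalue is at most $\Lambda$.
\end{quote}
There is no restriction on $n$ or on the dimensions. Below, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line.

Let $\tau_k,G_k,S_k,V_k$ be the objects of the previous subsection for the pair $(\rho_k,\sigma_k)$. Then $\tau=\bigotimes_k\tau_k$, the variable $S$ is distributed as the sum of independent variables $S_k$, and $V=\sum_kV_k$. Define
\[
W_k:=\big\|[\tau_k^{1/2},G_k]\big\|_2^2,\qquad W:=\sum_kW_k,\qquad
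\mathcal N:=(1+V)^{-\frac1{2\a}}(1+W)^{-\frac\theta2}.
\]
The number $W_k/2$ is the Wigner--Yanase skew information \cite{WY} of $\log\sigma_k$ in the state $\tau_k$. It vanishes if and only if $\rho_k$ and $\sigma_k$ commute.

The non-zero eigenvalues of $\rho_k^{1/2}\sigma_k^{-\theta}\rho_k^{1/2}$ have ratios at most $\Lambda^{1+\theta}$, so those of $\tau_k$ have ratios at most $\Lambda^{2\a-1}$. Thus the values of $S_k$ lie in an interval of length $B:=2\Lambda\log\Lambda$, and the same is true of the spectrum of $G_k$. We put $\ell:=(2B+1)\sqrt{2\pi}\,e^2$; in particular, $\ell\ge B\ge1$.

\begin{lemma}\label{lem:classical}
Under (A), the following hold.
\begin{enumerate}
\item[(i)] $W_k\le4V_k\le4B^2$.
\item[(ii)] $\P(S\in\mathcal I)\le C_0|\mathcal I|/\sqrt{1+V}$ for every interval $\mathcal I$ of length $|\mathcal I|\ge1$, where $C_0:=\sqrt2(1+2B)$.
\item[(iii)] $\P(S\in\mathcal I)\ge1/\sqrt V$ for every interval $\mathcal I\subseteq[\E S-2\sqrt V,\E S+2\sqrt V]$ of length $\ell$.
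\item[(iv)] $|\E e^{i\omega S_k}|\le e^{-2\omega^2V_k/\pi^2}$ for $|\omega|\le1/\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $N:=G_k-\log\tau_k+\E S_k$ satisfies $[\tau_k^{1/2},N]=[\tau_k^{1/2},G_k]$ and $\|N\tau_k^{1/2}\|_2^2=V_k$. This gives (i). Assertion (ii) is trivial for $V\le1$ and follows from Lemma \ref{lem:BE} otherwise. In (iii), the normal probability of $\mathcal I$ is at least $\ell e^{-2}/\sqrt{2\pi V}=(2B+1)/\sqrt V$, and Lemma \ref{lem:BE} applies again. Finally, if $S_k'$ is an independent copy of $S_k$, then $|\E e^{i\omega S_k}|^2=\E\cos\omega(S_k-S_k')$. Hence (iv) follows from
\begin{equation}\label{cos}
\cos y\le1-2y^2/\pi^2,\qquad|y|\le\pi.\qedhere
\end{equation}
\end{proof}

As in Esseen's smoothing method, we will dominate cutoff functions by the Fej\'er kernel
\begin{equation}\label{Fejer}
J(y):=\Big(\frac{\sin(y/2\ell)}{y/2\ell}\Big)^2=\int m(\omega)e^{i\omega y}\,d\omega,\qquad m(\omega):=\ell\,(1-\ell|\omega|)_+.
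\end{equation}
It satisfies $J\ge0$ everywhere and $J\ge1/2$ on $[-\ell,\ell]$.

\subsection{The upper bound}

We first obtain the factor containing $W$. It appears already in the R\'enyi divergence of $p$ and $q$.

\begin{lemma}\label{lem:moment}
Under (A), we have $\displaystyle\int_0^\infty\Tr A_t^\a\,dt\le C\,Q\,(1+W)^{-\frac{\a-1}2}$.
\end{lemma}
\begin{proof}
Let $N_\omega:=\tau^{\frac1{2\a}}e^{i\omega G}\tau^{\frac1{2\a}}$. We claim that
\begin{equation}\label{decay}
\|N_\omega\|_\a^\a\le e^{-\omega^2W/\pi^2},\qquad|\omega|\le1/\ell.
\end{equation}
Both sides are multiplicative, so it is enough to consider one factor. Put $\tilde\tau_k:=e^{i\omega G_k}\tau_ke^{-i\omega G_k}$. Lemma \ref{lem:ALT} with $u=1/2$, followed by H\"older's inequality with exponents $4,2,4$, gives
\[
\big\|\tau_k^{\frac1{2\a}}e^{i\omega G_k}\tau_k^{\frac1{2\a}}\big\|_\a^\a
=\big\|\tau_k^{\frac1{2\a}}\tilde\tau_k^{\frac1{2\a}}\big\|_\a^\a
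\le\big\|\tau_k^{1/2}\tilde\tau_k^{1/2}\big\|_1
\le\big\|\tau_k^{1/4}\tilde\tau_k^{1/4}\big\|_2
=\big(\Tr\tau_k^{1/2}\tilde\tau_k^{1/2}\big)^{1/2}.
\]
In an eigenbasis of $G_k$, with eigenvalues $g_i$, the last trace is
\[
\sum_{i,i'}\big|(\tau_k^{1/2})_{ii'}\big|^2\cos\omega(g_i-g_{i'})\le1-2\omega^2W_k/\pi^2
\]
by \eqref{cos}. This proves \eqref{decay}.

Next, we have $f(y)\le2\sum_{j\ge0}e^{-j/\a}J(y-j)$. Also, the polar decomposition shows that $\zeta N+\bar\zeta N^*\le|N|+|N^*|$ for every matrix $N$ and every $\zeta$ with $|\zeta|=1$. Using \eqref{Fejer}, we conclude that for every $x\in\R$,
\[
Y_x\le\overline Y:=\Big(\sum_{j\ge0}e^{-j/\a}\Big)\int m(\omega)\big(|N_\omega|+|N_\omega^*|\big)\,d\omega.
\]
By \eqref{decay} and the triangle inequality, $\|\overline Y\|_\a\le C(1+W)^{-1/2}$.

Write $Y_x=\overline Y^{1/2}T_x\overline Y^{1/2}$ with a test $T_x$. Lemma \ref{lem:ALT} gives
\[
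\Tr Y_x^\a\le\Tr\overline Y^{\a}T_x^\a\le\Tr\overline Y^\a T_x=\Tr\overline Y^{\a-1}Y_x.
\]
Since $\int Y_x\,dx=\a\tau^{1/\a}$, we obtain from \eqref{At tilted} and H\"older's inequality
\[
\int_0^\infty\Tr A_t^\a\,dt=Q\int\Tr Y_x^\a\,dx\le\a Q\Tr\overline Y^{\a-1}\tau^{1/\a}\le\a Q\,\|\overline Y\|_\a^{\a-1}.\qedhere
\]
\end{proof}

To obtain the factor containing $V$ at the same time, we divide the systems into two groups and use one group for each factor.

\begin{prop}\label{prop:upper}
Under (A), we have $\s_\beta(\rho\|\sigma)\le C\,\mathcal N\beta^\theta Q^{1/\a}$ for every $\beta>0$.
\end{prop}
\begin{proof}
Order the systems so that $W_1\ge W_2\ge\dots$, and form the pairs $(1,2),(3,4),\dots$. From each pair, put a system with the larger $V_k$ into the second group and the other system into the first group. An unpaired system goes into the second group. We mark the objects belonging to the two groups by $'$ and $''$; an empty group is treated as a one-dimensional system. Then $V''\ge V/2$ and $W'\ge W_2+W_4+\dots\ge(W-W_1)/2$. By Lemma \ref{lem:classical}(i), it follows that $1+W'\ge c(1+W)$.

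Let $\sigma''=\sum_is_i\pr{f_i}$ and $Z''=\sum_jz_j\pr{e_j}$. By \eqref{At tilted},
\[
A_t=\big(I\otimes Z''\big)^{1/2}\Big(\sum_is_i^{-1/\a}A'_{t/s_i}\otimes\pr{f_i}\Big)\big(I\otimes Z''\big)^{1/2}.
\]
We apply Lemma \ref{lem:trunc}, integrate over $t$, and replace $t$ by $s_it$ in the $i$th term. This gives
\begin{align}
\int_0^\infty\Tr(A_t-2\lambda)_+\,dt
&\le2\sum_{i,j}s_i|\ip{f_i}{e_j}|^2\int_0^\infty\Tr\big(z_js_i^{-1/\a}A'_t-\lambda\big)_+\,dt\nonumber\\
&=2\int_0^\infty\E\Big[e^{-S''}\Tr\big((Q''e^{S''})^{1/\a}A'_t-\lambda\big)_+\Big]dt.\label{hybrid}
\end{align}
Let $a>0$ be an eigenvalue of $A'_t$, and put $U:=\frac1\a(S''+\log Q'')+\log(a/\lambda)$. The contribution of $a$ to the expectation in \eqref{hybrid} is
\[
\lambda^{1-\a}a^\a Q''\,\E\big[e^{-\a U}(e^U-1)_+\big]
\le\lambda^{1-\a}a^\a Q''\sum_{j\ge0}e^{-(\a-1)j}\,\P(j<U\le j+1)
\le\frac{C\lambda^{1-\a}a^\a Q''}{\sqrt{1+V''}},
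\]
where we used Lemma \ref{lem:classical}(ii) for the second group. Now we apply Lemma \ref{lem:moment} to the first group. Since $Q=Q'Q''$, we get
\[
\int_0^\infty\Tr(A_t-2\lambda)_+\,dt\le C\lambda^{1-\a}Q\,\mathcal N^\a.
\]
Theorem \ref{thm:main} and Lemma \ref{lem:At}(i) thus yield $\s_\beta(\rho\|\sigma)\le4\lambda\beta+C\lambda^{1-\a}Q\,\mathcal N^\a$. The choice $\lambda:=\mathcal N(Q/\beta)^{1/\a}$ proves the assertion.
\end{proof}

\subsection{The lower bound}

The family $\Pi_t$ in Proposition \ref{prop:oneshot} consists of functions of $\tau$. To match the upper bound, we will also localize $G$, on the scale $\sqrt{1+W}$. The next lemma shows that the two localizations are compatible.

Fix a smooth function $\xi\not\equiv0$, supported in $[-1,1]$, with $0\le\xi\le e^{-1/2}$. For $\gamma,x\in\R$, define
\[
\Xi_x:=\tau^{1/2}\xi(\log\tau-x-\gamma),\qquad P_x:=\{0<G-x\le\ell\}.
\]

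\begin{lemma}\label{lem:comm}
Under (A), if $V>0$, then $\displaystyle\int\big\|[G,\Xi_x]P_x\big\|_2^2\,dx\le\frac{CW}{\sqrt V}$ for every $\gamma\in\R$.
\end{lemma}
\begin{proof}
Write $\xi(u)=\int\hat\xi(\nu)e^{i\nu u}d\nu$. For real $a,b,a'$, the convolution theorem gives
\[
\int\xi(a-x)J(b-x)\xi(a'-x)\,dx=2\pi\iint\hat\xi(\nu)m(\omega)\hat\xi(-\nu-\omega)\,e^{i(\nu a+\omega b-(\nu+\omega)a')}\,d\nu\,d\omega.
\]
We use $P_x\le2J(G-x)$, and apply this identity to each term in the spectral decompositions of $\tau$, $G$ and $\tau$. With $z:=\frac12+i\nu$ and $z':=\frac12-i(\nu+\omega)$, we obtain
\begin{equation}\label{Fourier}
\int\big\|[G,\Xi_x]P_x\big\|_2^2\,dx\le4\pi\iint\big|\hat\xi(\nu)\hat\xi(-\nu-\omega)\big|\,m(\omega)\,|\Gamma|\,d\nu\,d\omega,\qquad
\Gamma:=\Tr\,[G,\tau^z]\,e^{i\omega G}\,[G,\tau^{z'}].
\end{equation}
Only $|\omega|\le1/\ell$ contributes. Expanding the two commutators over the tensor factors gives
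\begin{equation}\label{expand}
\Gamma=\sum_kh_k\prod_{j\ne k}\varphi_j+\sum_{k\ne l}g_kg'_l\prod_{j\ne k,l}\varphi_j,
\end{equation}
where
\begin{align*}
\varphi_k&:=\Tr\tau_k^ze^{i\omega G_k}\tau_k^{z'}=\E e^{-i\omega S_k},&
h_k&:=\Tr\,[G_k,\tau_k^z]e^{i\omega G_k}[G_k,\tau_k^{z'}],\\
g_k&:=\Tr\,[G_k,\tau_k^z]e^{i\omega G_k}\tau_k^{z'},&
g'_k&:=\Tr\tau_k^ze^{i\omega G_k}[G_k,\tau_k^{z'}].
\end{align*}

The function $y\mapsto y^{2z}$ is $2|z|$-Lipschitz on $[0,+\infty)$. Computing in an eigenbasis of $\tau_k$, we see that $\|[G_k,\tau_k^z]\|_2\le2|z|\sqrt{W_k}$, and similarly for $z'$. Hence $|h_k|\le4|zz'|W_k$.

The trace of $[G_k,\tau_k^z]$ against any function of $\tau_k$ is zero. In $g_k$ we may therefore replace $e^{i\omega G_k}$ by $e^{i\omega G_k}-e^{-i\omega\E S_k}\tau_k^{i\omega}$. We have
\[
\big\|\big(e^{i\omega G_k}-e^{-i\omega\E S_k}\tau_k^{i\omega}\big)\tau_k^{z'}\big\|_2^2=\E\big|1-e^{i\omega(S_k-\E S_k)}\big|^2\le\omega^2V_k,
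\]
and so $|g_k|\le2|z||\omega|\sqrt{W_kV_k}$. In the same way, $|g_k'|\le2|z'||\omega|\sqrt{W_kV_k}$.

By Lemma \ref{lem:classical}(iv) and $\omega^2V_k\le1$, each product in \eqref{expand} has modulus at most $Ce^{-2\omega^2V/\pi^2}$. Since $\big(\sum_k\sqrt{W_kV_k}\big)^2\le WV$, it follows that
\[
|\Gamma|\le C|zz'|\,W(1+\omega^2V)\,e^{-2\omega^2V/\pi^2}.
\]
We substitute this into \eqref{Fourier}. By the Cauchy--Schwarz inequality,
\[
\int|zz'|\,\big|\hat\xi(\nu)\hat\xi(-\nu-\omega)\big|\,d\nu\le\int\big(\tfrac14+\nu^2\big)|\hat\xi(\nu)|^2\,d\nu<+\infty.
\]
The remaining integral over $\omega$ is at most $CW/\sqrt V$.
\end{proof}

\begin{prop}\label{prop:lower}
Under (A), for $R:=D(\tau\|\sigma)$ we have $\s_{e^{-R}}(p\|q)\ge c\,\mathcal Ne^{-\theta R}Q^{1/\a}$.
\end{prop}
\begin{proof}
We will choose constants $\Delta_0\ge2\ell$ and $V_0\ge(\ell+1)^2$, in this order, depending only on $\Lambda$. If $V\le V_0$, the assertion follows from Proposition \ref{prop:oneshot}, since $\mathcal N\le1$. So assume that $V>V_0$, and put
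\[
\Delta:=\Delta_0\sqrt{1+W},\qquad\gamma:=R+\log\frac{6C_0\Delta}{\sqrt V}.
\]
As $W\le4V$, we have $-\frac12\log V\le\gamma-R\le\log(6\sqrt5\,C_0\Delta_0)$. For any given $\Delta_0$, we can thus choose $V_0$ so large that
\begin{equation}\label{center}
|\gamma-R|\le\sqrt V.
\end{equation}
Let $\chi(u):=e^{\theta u/2}\xi(u)$, so that $0\le\chi\le1$. For $t=e^x$, define the tests
\[
\Pi_t:=\chi(\log\tau-x-\gamma)\,F_x\,\chi(\log\tau-x-\gamma),\qquad F_x:=\{|G-x|\le\Delta\}.
\]

We first check the constraint in Lemma \ref{lem:At}(ii). Expand the trace in the eigenbases of $\tau$ and $\sigma$, and substitute $u=\log t_j-x-\gamma$ in the terms belonging to the eigenvalue $t_j$. By Lemma \ref{lem:classical}(ii),
\[
\int_0^\infty\Tr\Pi_t\,dt=e^{-\gamma}\int e^{-u}\chi(u)^2\,\P\big(|\gamma+u-S|\le\Delta\big)\,du\le\frac{6C_0\Delta}{\sqrt V}\,e^{-\gamma}=e^{-R}.
\]

Next, note that $e^{\theta x/2}\tau^{\frac1{2\a}}\chi(\log\tau-x-\gamma)=e^{-\theta\gamma/2}\,\Xi_x$ and $f(G-x)\ge e^{-\ell}P_x$. Lemma \ref{lem:At}(ii) and \eqref{At tilted} therefore give
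\begin{equation}\label{gain}
\s_{e^{-R}}(p\|q)\ge Q^{1/\a}e^{-\theta\gamma}\int\Tr f(G-x)\,\Xi_xF_x\Xi_x\,dx
\ge Q^{1/\a}e^{-\theta\gamma-\ell}\int\|F_x\Xi_xP_x\|_2^2\,dx.
\end{equation}
We have $I-F_x\le\Delta^{-2}(G-x)^2$ and
\[
(G-x)\Xi_xP_x=[G,\Xi_x]P_x+\Xi_xP_x\,(G-x)P_x,\qquad\|(G-x)P_x\|_\infty\le\ell.
\]
Since $\Delta\ge2\ell$, this yields
\begin{equation}\label{cheb}
\|F_x\Xi_xP_x\|_2^2\ge\|\Xi_xP_x\|_2^2-\frac{\|(G-x)\Xi_xP_x\|_2^2}{\Delta^2}
\ge\frac12\|\Xi_xP_x\|_2^2-\frac2{\Delta^2}\big\|[G,\Xi_x]P_x\big\|_2^2.
\end{equation}
The same substitution as above shows that
\[
\int\|\Xi_xP_x\|_2^2\,dx=\int\xi(u)^2\,\P\big(\gamma+u-\ell\le S<\gamma+u\big)\,du\ge\frac1{\sqrt V}\int\xi(u)^2\,du.
\]
Here Lemma \ref{lem:classical}(iii) applies because of \eqref{center} and $\ell+1\le\sqrt V$.

By Lemma \ref{lem:comm}, the last term in \eqref{cheb} has integral at most $2C/(\Delta_0^2\sqrt V)$, with a constant $C$ that does not depend on $\Delta_0$ or $V_0$. We fix $\Delta_0$ so large that $2C/\Delta_0^2\le\frac14\int\xi^2$. Then the last integral in \eqref{gain} is at least $c/\sqrt V$, and
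\[
\s_{e^{-R}}(p\|q)\ge c\,Q^{1/\a}e^{-\theta R}\Big(\frac{\sqrt V}\Delta\Big)^\theta\frac1{\sqrt V}
\ge c\,Q^{1/\a}e^{-\theta R}\,V^{-\frac1{2\a}}(1+W)^{-\frac\theta2}.\qedhere
\]
\end{proof}

\subsection{The optimal success probability}

We are ready to prove \eqref{intro product}.

\begin{theorem}\label{thm:product}
For every $\Lambda\ge2$ there are constants $c,C>0$ with the following property. Let $\rho=\bigotimes_{k=1}^n\rho_k$ and $\sigma=\bigotimes_{k=1}^n\sigma_k$ be finite-dimensional product states. Suppose that the supremum in $H_R^*(\rho\|\sigma)$ is attained at $\a$, and that (A) holds. Then
\[
c\,\mathcal N\,e^{-H_R^*(\rho\|\sigma)}\le\s_{e^{-R}}(p\|q)\le\s_{e^{-R}}(\rho\|\sigma)\le C\,\mathcal N\,e^{-H_R^*(\rho\|\sigma)},\qquad
\mathcal N=(1+V)^{-\frac1{2\a}}(1+W)^{-\frac{\a-1}{2\a}}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:der}, $R=D(\tau\|\sigma)$ and $e^{-H_R^*(\rho\|\sigma)}=e^{-\theta R}Q^{1/\a}$. The assertion follows from Propositions \ref{prop:upper} and \ref{prop:lower}.
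\end{proof}

\begin{remark}
Tensor powers of a fixed pair satisfy (A) for some $\Lambda$, at any fixed $\a\in(1,+\infty)$. For them, $\mathcal N$ has order $n^{-1/(2\a)}$ if the states commute and $V>0$, and order $n^{-1/2}$ if they do not commute. Theorem \ref{thm:product} contains these as the two ends of a continuous range.

To see this, take $n$ copies of $\sigma_1=\mathrm{diag}(2/3,1/3)$, and of the state $\rho_1$ obtained by rotating $\mathrm{diag}(1/3,2/3)$ through an angle $\ep\in[0,1]$. For fixed $\a$, the variance $V_1$ is bounded above and away from zero, by continuity and $W_1\le4V_1$. The off-diagonal entry of $\tau_1^{1/2}$ has order $\ep$, so $W_1$ has order $\ep^2$. Uniformly in $n$ and $\ep$, the prefactor therefore has order
\[
n^{-\frac1{2\a}}\,(1+n\ep^2)^{-\frac{\a-1}{2\a}}.
\]
Non-commutativity becomes visible at $\ep\approx n^{-1/2}$. The choices $\ep=n^{-a}$ with $0\le a\le1/2$ produce every power of $n$ between $n^{-1/2}$ and $n^{-1/(2\a)}$.
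\end{remark}

\section{Conclusion}

We have shown that, under the usual support condition, the optimal success probability in binary quantum hypothesis testing is within a factor of two of that of an explicit classical problem. The classical problem is produced by one measurement, which works for all type II errors and in every dimension. The strong converse exponent of \cite{MO} follows from it. For product states satisfying (A), we have also determined the success probability up to uniform constants in terms of three additive quantities: the sandwiched R\'enyi divergence, the relative entropy variance of the tilted state, and its skew information.

Two questions remain open. First, the factor two is sharp for the layer measurement, and by Remark \ref{rem:exact} no measurement achieves the factor one in general, but we do not know the best constant over all measurements. Second, our constants in Theorem \ref{thm:product} are not uniform as $\a\searrow1$ or $\a\to+\infty$. Theorem \ref{thm:main} holds in these regimes as well, so extending the formula to them only requires an analysis of the distributions \eqref{pq}.

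\begin{thebibliography}{99}

\bibitem{HK} T.~S.~Han and K.~Kobayashi, The strong converse theorem for hypothesis testing, IEEE Trans. Inf. Theory \textbf{35}, 178 (1989).

\bibitem{Csiszar} I.~Csisz\'ar, Generalized cutoff rates and R\'enyi's information measures, IEEE Trans. Inf. Theory \textbf{41}, 26 (1995).

\bibitem{BR} R.~R.~Bahadur and R.~Ranga Rao, On deviations of the sample mean, Ann. Math. Statist. \textbf{31}, 1015 (1960).

\bibitem{CN} H.-C.~Cheng and B.~Nakibo\u{g}lu, Refined strong converse for the constant composition codes, in Proc. IEEE Int. Symp. Inf. Theory (2020).

\bibitem{ON} T.~Ogawa and H.~Nagaoka, Strong converse and Stein's lemma in quantum hypothesis testing, IEEE Trans. Inf. Theory \textbf{46}, 2428 (2000).

\bibitem{Hbook} M.~Hayashi, \emph{Quantum Information: An Introduction} (Springer, 2006).

\bibitem{MO} M.~Mosonyi and T.~Ogawa, Quantum hypothesis testing and the operational interpretation of the quantum R\'enyi relative entropies, Commun. Math. Phys. \textbf{334}, 1617 (2015); arXiv:1309.3228.

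\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, J. Math. Phys. \textbf{54}, 122203 (2013).

\bibitem{WWY} M.~M.~Wilde, A.~Winter and D.~Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy, Commun. Math. Phys. \textbf{331}, 593 (2014).

\bibitem{MO2} M.~Mosonyi and T.~Ogawa, Two approaches to obtain the strong converse exponent of quantum hypothesis testing for general sequences of quantum states, arXiv:1407.3567.

\bibitem{Mos} M.~Mosonyi, The strong converse exponent of discriminating infinite-dimensional quantum states, arXiv:2107.08036.

\bibitem{HM} F.~Hiai and M.~Mosonyi, Quantum R\'enyi divergences and the strong converse exponent of state discrimination in operator algebras, arXiv:2110.07320.

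\bibitem{JL} M.~Junge and N.~LaRacuente, preprint on the strong converse exponent in general von Neumann algebras (2025).

\bibitem{Hpinch} M.~Hayashi, Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing, J. Phys. A \textbf{35}, 10759 (2002).

\bibitem{TH} M.~Tomamichel and M.~Hayashi, A hierarchy of information quantities for finite block length analysis of quantum tasks, IEEE Trans. Inf. Theory \textbf{59}, 7693 (2013).

\bibitem{CL} H.-C.~Cheng and P.-C.~Liu, Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246.

\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. \textbf{37}, 1040 (2009).

\bibitem{LVK} J.~Lizarribar-Carrillo, G.~Vazquez-Vilar and T.~Koch, Non-asymptotic bounds via the Nussbaum--Szko{\l}a mapping for quantum hypothesis testing, arXiv:2610.39784.

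\bibitem{GW} A.~Grootveld and M.~M.~Wilde, Attaining the limits of quantum hypothesis testing: optimal errors up to constant factors, arXiv:2612.22836.

\bibitem{AJ} A.~Anshu and R.~Jain, Efficient methods for one-shot quantum communication, npj Quantum Inf. \textbf{8}, 97 (2022).

\bibitem{BG} F.~Buscemi and G.~Gour, Quantum relative Lorenz curves, Phys. Rev. A \textbf{95}, 012110 (2017).

\bibitem{LHC} P.-C.~Liu, C.~Hirche and H.-C.~Cheng, Layer cake representations for quantum divergences, arXiv:2507.07065.

\bibitem{Araki} H.~Araki, On an inequality of Lieb and Thirring, Lett. Math. Phys. \textbf{19}, 167 (1990).

\bibitem{Shev} I.~G.~Shevtsova, An improvement of convergence rate estimates in the Lyapunov theorem, Dokl. Math. \textbf{82}, 862 (2010).

\bibitem{Frenkel} P.~E.~Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum \textbf{7}, 1102 (2023).

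\bibitem{BFT} M.~Berta, O.~Fawzi and M.~Tomamichel, On variational expressions for quantum relative entropies, Lett. Math. Phys. \textbf{107}, 2239 (2017).

\bibitem{Li} K.~Li, Second-order asymptotics for quantum hypothesis testing, Ann. Statist. \textbf{42}, 171 (2014).

\bibitem{HT} M.~Hayashi and M.~Tomamichel, Correlation detection and an operational interpretation of the R\'enyi mutual information, J. Math. Phys. \textbf{57}, 102201 (2016).

\bibitem{KR} T.~Kibe and P.~Roy, Integral representations of quantum R\'enyi divergences on von Neumann algebras, arXiv:2608.21214.

\bibitem{WY} E.~P.~Wigner and M.~M.~Yanase, Information contents of distributions, Proc. Natl. Acad. Sci. USA \textbf{49}, 910 (1963).

\end{thebibliography}

\end{document}
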